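# On the Critical Dimension of the Modified Pairs Bootstrap for Lasso Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Camponovo's modified pairs bootstrap repairs the bootstrap of the Lasso by recentering at the least squares fit on all $p$ covariates. We determine what this recentering costs when $p$ grows with the sample size $n$. The covariates are correlated, and are Gaussian apart from a bounded number of directions on which the errors may depend. The bootstrap confidence balls are asymptotically exact when $p=o(n^{2/3})$, and the exponent is sharp. In the prediction norm we obtain the limiting coverage explicitly. Past the critical dimension it tends to zero for sparse coefficient vectors and to one for dense ones. Without a penalty two errors cancel, and the critical dimension rises to $n^{4/5}$. For the adaptive Lasso the recentering can be harmful: the modified bootstrap may have limiting coverage zero while the naive pairs bootstrap is exact.

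AMS Subject Classification: Primary: 62J07; Secondary: 62G09, 62E20.
Keywords: Lasso Estimators, Pairs Bootstrap, Increasing Dimension, Confidence Sets.

## 1 Introduction

### 1.1 Background and Results

Let the observations $(y_t,x_t)$ follow the regression model

$$y_t=x_t'\beta+\epsilon_t,\qquad t=1,\dots,n,$$

with random covariates $x_t\in\mathbb R^p$. Write $S=\{i:\beta_i\ne0\}$, $s=|S|$ and $\kappa=p/n$. Let $C=E[x_tx_t']$, $\hat C=n^{-1}\sum_tx_tx_t'$ and $\Omega=E[x_tx_t'\epsilon_t^2]$. The Lasso estimator is

$$\hat\beta_n^L=\arg\min_b\sum_{t=1}^n(y_t-b'x_t)^2+\lambda_n\sum_{i=1}^p|b_i|,$$

and $\lambda_n=0$ gives the least squares estimator $\hat\beta_n^{LS}$.

For fixed $p$ and $\lambda_n$ of order $\sqrt n$, Camponovo (2015) shows that resampling pairs does not reproduce the law of $T_n=\sqrt n(\hat\beta_n^L-\beta)$. He proves that consistency is restored by $T_n^*=\sqrt n(\tilde\beta_n^{L*}-\hat\beta_n^{LS})$, where

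$$\tilde\beta_n^{L*}=\arg\min_b\sum_{t=1}^n(y_t^*-b'x_t^*)^2+\lambda_n\sum_{i=1}^p\big|b_i-\hat\beta^{LS}_{n,i}\,\mathbb I(|\hat\beta^{LS}_{n,i}|\le a_n)\big| \tag{1}$$

and $a_n$ is a threshold. For a norm $|\cdot|$, this yields the confidence set

$$I_{n,\alpha}=\{b:\sqrt n\,|b-\hat\beta_n^L|\le t_n^*(\alpha)\}, \tag{2}$$

where $t_n^*(\alpha)$ is the conditional $\alpha$-quantile of $|T_n^*|$. Camponovo uses the Euclidean norm. We also use the prediction norms $\|v\|_C=(v'Cv)^{1/2}$ and $\|v\|_{\hat C}$.

Both corrections come from the least squares fit on every covariate, including those that the Lasso discards. Remark 8 of Camponovo's paper suggests that the method may extend to growing $p<n$. We ask three more specific questions. How many covariates can (2) afford? Does it err on the safe side beyond that number? Can recentering be worse than doing nothing?

The first answer is $p=o(n^{2/3})$. In the prediction norms, and hence for Euclidean balls when $C=I$, we prove that for $p=O(n^{2/3})$

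$$P(\beta\in I_{n,\alpha})=\Phi\Big(z_\alpha+\frac{p^{3/2}}{n}\cdot\frac{\pi_n(3m_n-2\pi_n-1)}{\sigma_n}\Big)+o(1),\qquad z_\alpha=\Phi^{-1}(\alpha).$$

The constants refer to the usual limit law of $T_n$. Under that law, $\pi_n$ is the expected fraction of selected covariates, and $pm_n$ and $p\sigma_n^2$ are the mean and variance of the squared prediction norm.

The sign of $3m_n-2\pi_n-1$ gives the second answer. It is negative for sparse $\beta$, so the set undercovers in the situations for which the Lasso is intended. It is positive for dense $\beta$. It is zero for least squares, where the next term gives the critical dimension $n^{4/5}$.

The third answer is yes. For the adaptive Lasso, the naive pairs bootstrap is exact if and only if $s=o(n^{4/5})$. In that range, the modified version is exact if and only if $\sqrt s\,(p-s)=o(n)$.

### 1.2 Contributions to the Literature

The fixed-dimensional theory is due to Knight and Fu (2000), Chatterjee and Lahiri (2011), Camponovo (2015), and Das and Lahiri (2019). In increasing dimension, Mammen (1993) validates the pairs bootstrap for linear contrasts of least squares, and Zhou (2014) gives sufficient conditions for simulating the law of the Lasso. Choudhury and Das (2026) validate perturbation and residual bootstraps over Euclidean balls in generalized linear models. They require $p=o(n^{1/2})$ without a penalty, and fewer than $n^{1/3}$ nonzero coefficients for a selection-consistent Lasso. They allow fixed designs and, for the Lasso, $p>n$, so their setting and ours are not nested. We add to this work in three ways.

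First, we give a necessary and sufficient growth condition, together with the coverage in the critical window. We work with $\lambda_n$ of order $\sqrt n$, where the Lasso selects a random positive fraction of the irrelevant covariates and has no linear approximation.

Second, we identify the direction of failure. El Karoui and Purdom (2018) show that the pairs bootstrap overestimates the variance of least squares contrasts when $p/n$ has a positive limit. The function $R$ in (15) below coincides with their inflation factor. We show that a penalty moves the breakdown of confidence balls from $n^{4/5}$ down to $n^{2/3}$ and, for sparse models, reverses its direction. The same two exponents occur for likelihood ratio statistics in Naumov et al. (2026).

Third, we obtain the precision that these questions need. Since $\|T_n\|$ is of order $\sqrt p$ and has fluctuations of order one, it must be approximated with absolute error $o(1)$, both in the sample and conditionally on it. The first-order expansions of Bellec and Kuchibhotla (2019), and the proportional-limit results of Miolane and Montanari (2021) and Celentano, Montanari and Wei (2023), do not provide this in our range of dimensions.

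Several tools are borrowed. The equations (4) are state evolution equations in the sense of Bayati and Montanari (2011). Versions with resampling weights appear in Obuchi and Kabashima (2019) and Clarté et al. (2024). We use the conditioning method of Bolthausen (2014), in a form close to Lu (2021), Li and Wei (2024) and Reeves (2025). We also use a symmetry argument of Schechtman (2006).

### 1.3 Outline of the Paper

Section 2 treats the Lasso. It contains a Gaussian approximation (Section 2.1), the critical dimension (Section 2.2), and a correction that removes the obstruction (Section 2.3). Section 3 treats the adaptive Lasso. Section 4 evaluates the coverage formula in an example, and Section 5 concludes.

## 2 Pairs Bootstrap for the Lasso Estimator

### 2.1 A Gaussian Approximation

All distributions and parameters may depend on $n$.

**Assumption 2.1.** *The pairs $(x_t,\epsilon_t)$ are i.i.d., and $x_t=B\xi_t$ for a nonrandom $p\times p$ matrix $B$, where $\xi_t=(\zeta_t',\eta_t')'$.*

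*(i) The dimension $k\ge0$ of $\zeta_t$ is bounded, and $\eta_t\sim N(0,I_{p-k})$ is independent of $(\zeta_t,\epsilon_t)$.*

*(ii) $E[\zeta_t\zeta_t']=I_k$, $E[\zeta_t\epsilon_t]=0$ and $E[\epsilon_t^2]=1$. The variables $\|\zeta_t\|^4+\epsilon_t^4$ are uniformly integrable over $n$.*

*(iii) The eigenvalues of $C=BB'$ and $\Omega$ are bounded away from $0$ and $\infty$.*

*(iv) $p\to\infty$, and $\kappa(\log n)^j\to0$ for every fixed $j$.*

The errors may be non-Gaussian and heteroscedastic through $\zeta_t$. The unit second moment only fixes the scale. Condition (iv) covers $p\le n^{1-\delta}$ for every $\delta>0$.

We write $X\prec b$, or $X=O_\prec(b)$, if $\|X\|\le O_P((\log n)^j)\,b$ for some fixed $j$. Probabilities are joint over the data and the resampling, and $E^*$ denotes expectation given the data. By Markov's inequality, $o_P(1)$ terms are also negligible conditionally on the data.

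Let $A$ have rows $\xi_t'/\sqrt n$. Let $w_t$ be the number of times that observation $t$ is resampled. Let $\hat\epsilon$ be the vector of least squares residuals, so that $A'\hat\epsilon=0$. Functions of $w$ act on $\mathbb R^n$ as diagonal matrices. We write $\langle\varphi\rangle$ for the mean of a function $\varphi$ under the Poisson(1) law.

Let $\mathcal K\subset\mathbb R^p$ be a nonrandom closed convex set at distance $O(\sqrt p)$ from the origin, with support function $\rho$ and projection $P_{\mathcal K}$. Put $\Psi(y)=y-P_{\mathcal K}y$. This map is 1-Lipschitz, and $\|\Psi\|^2$ has gradient $2\Psi$. For any $\nu>0$, the relation $z\in\partial\rho(u)$ is equivalent to $\nu u=\Psi(z+\nu u)$.

Every estimator below reduces to the solution $u$ of

$$A'\psi\in\partial\rho(u),\qquad \psi=de-\omega Au, \tag{3}$$

under one of four schemes. Given $c\ge0$, put $q=\omega/(1+c\omega)$, $\nu=\langle q\rangle$ and $r=d/(1+c\omega)$.

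| Scheme | $\omega$ | $d$ | $e$ | $\sigma_e^2$ |
|---|---|---|---|---|
| (O) original sample | $1$ | $1$ | $\epsilon$ | $1$ |
| (P) plain resample | $w$ | $w$ | $\epsilon$ | $1$ |
| (M) modified bootstrap | $w$ | $w-\nu/(1-c\nu)$ | $\hat\epsilon$ | $1-\kappa$ |
| (F) fixed Gram matrix | $1$ | $(w-1)/\sqrt{1-\kappa}$ | $\hat\epsilon$ | $1-\kappa$ |

In (M) and (F), the constant subtracted from $w$ does not affect $u$, because $A'\hat\epsilon=0$. It is chosen so that $\langle r\rangle=0$. In (M) we have $r=(q-\nu)/(1-c\nu)$.

Let $N_0\sim N(0,I_p)$ and $N_1\sim N(0,\Sigma)$, where $\Sigma=\mathrm{diag}(E[\zeta_t\zeta_t'\epsilon_t^2],I_{p-k})$. Thus $BN_1\sim N(0,\Omega)$. Define

$$M(\gamma)=\frac{E\|\Psi(\gamma N_0)\|^2}{p},\qquad \pi(\gamma)=\frac{E[N_0'\Psi(\gamma N_0)]}{\gamma p}=\frac{E[(\operatorname{div}\Psi)(\gamma N_0)]}{p}\in[0,1].$$

Both functions are bounded and Lipschitz on $[1/2,2]$, uniformly in $n$, and $dM/d\gamma=2\gamma\pi(\gamma)$. For large $n$, Brouwer's theorem gives $(\gamma,c)\in[1/2,2]\times[0,2\kappa]$ such that

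$$c=\kappa\pi(\gamma)/\nu,\qquad \gamma^2=\langle r^2\rangle\sigma_e^2+\kappa\langle q^2\rangle M(\gamma)/\nu^2. \tag{4}$$

Fix any such solution. Then $\nu=1+O(\kappa)$. Also $\gamma=1+O(\kappa)$, except in (P), where $\gamma\to\sqrt2$. Finally, put

$$Y=A'\psi+\nu u,\qquad U=\sqrt n\,A'r\epsilon/\|r\epsilon\|,$$

so that $\nu u=\Psi(Y)$.

**Lemma 2.1.** *Let Assumption 2.1 hold, and let $f_n:\mathbb R^p\to\mathbb R$ be nonrandom with bounded Lipschitz constants.*

*(a) In every scheme, $f_n(Y)=f_n(\gamma U)+O_\prec(\sqrt\kappa)$. In particular, $\|JY\|_\infty=O_P(\sqrt{\log n})$ for nonrandom $p\times p$ matrices $J$ of bounded operator norm.*

*(b) In every scheme, $\|Au\|^2=\langle(1-cq)^2\rangle\|u\|^2+nc^2\langle r^2\rangle\sigma_e^2+o_P(\sqrt p)$.*

*(c) Suppose that the $f_n$ are also uniformly bounded. Then $Ef_n(u)$ in (O), and $E^*f_n(u)$ in (M) and (F), equal $Ef_n(\Psi(\gamma N_1)/\nu)+o_P(1)$.*

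*Proof.* Write $\sqrt nA=(\Xi,\Gamma)$, where $\Xi$ has $k$ columns. The matrix $\Gamma$ is standard Gaussian and independent of $\mathcal F_0=\sigma(\Xi,\epsilon,w)$.

*Step 1: crude bounds.* With probability tending to one, $\max_tw_t\le\log n$. Recall that $\sum_t\omega_t=n$. Given $w$, apply Bernstein's inequality on a net to $\Gamma'\omega\Gamma$, and Chebyshev's inequality to the other blocks. This gives $\|A'\omega A-I\|\prec\sqrt\kappa$. Hence, with probability tending to one,

$$u\mapsto\Psi\big(u+A'(de-\omega Au)\big) \tag{5}$$

is a contraction with factor $1/2$. Its fixed point is the unique solution of (3), and $\|u\|\le2\|\Psi(A'de)\|$.

A second moment calculation gives $A'd\epsilon\prec\sqrt p$. For least squares this yields $\hat\epsilon-\epsilon\prec\sqrt p$, and then $u\prec\sqrt p$ in every scheme. With $Z=Au-c\psi$ and $\psi^0=r\epsilon$, we obtain

$$\psi=re-qZ,\qquad \|u\|+\|Z\|+\|\psi-\psi^0\|\prec\sqrt p. \tag{6}$$

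*Step 2: revealing the design.* We reveal $\Gamma'v_1,\Gamma\bar v_1,\Gamma'v_2,\Gamma\bar v_2,\dots,\Gamma\bar v_K$ in this order. Each direction is determined by $\mathcal F_0$ and the earlier products. The $v_i\in\mathbb R^n$ are mutually orthogonal with norm $0$ or $1$, and so are the $\bar v_j\in\mathbb R^{p-k}$.

Take $\bar v_1=0$, and let $v_1,v_2$ span $\epsilon$ and $\psi^0$. Run $\lceil\log^2n\rceil$ iterations of (5) from zero for least squares. Then run as many for (3), with the computed residual in place of $\hat\epsilon$. Whenever a product with $\Gamma$ or $\Gamma'$ is needed, add a direction by Gram–Schmidt. Also add directions for the final values of $u$ and $\psi$ in both runs.

This takes $K=O(\log^2n)$ rounds. In both problems, $\psi$ and the last $p-k$ coordinates of $u$ are then within $O_P(n^{-10})$ of the spans of the $v_i$ and the $\bar v_j$, respectively. These errors are absorbed in the remainders below.

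Given the past, $\Gamma$ remains standard Gaussian on the orthogonal complements of the directions already used. Define $g_i$ from $\Gamma'v_i$ by replacing its component in $\mathrm{span}(\bar v_j:j<i)$ with a fresh standard Gaussian vector in that span. Define $h_j$ from $\Gamma\bar v_j$ in the same way, using $\mathrm{span}(v_i:i\le j)$. For a zero direction, use an entirely fresh vector. The $g_i$ and $h_j$ are then independent standard Gaussian vectors, independent of $\mathcal F_0$.

Put $D_{ij}=\bar v_j'g_i$ for $j<i$, and $D_{ij}=v_i'h_j$ for $j\ge i$. Each entry is zero or standard normal, so $D\prec1$. For nonzero directions, $v_i'\Gamma\bar v_j$ equals $v_i'h_j$ if $j<i$, and equals $\bar v_j'g_i$ if $j\ge i$. Therefore, for nonzero directions,

$$\Gamma'v_i=g_i+\sum_j\bar v_j(h_j'v_i-D_{ij}),\qquad \Gamma\bar v_j=h_j+\sum_iv_i(g_i'\bar v_j-D_{ij}).$$

The first sum vanishes for $i\le2$.

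Let $V=(v_i)$, $\bar V=\mathrm{diag}(I_k,(\bar v_j))$, $H=(\Xi,h_1,\dots,h_K)$ and $G_2=(g_i)$. Let $G$ be $G_2$ with $k$ independent standard Gaussian rows added on top. Then $G\prec\sqrt p$ and $H\prec\sqrt n$. Set

$$a=\frac{V'\psi}{\sqrt n},\qquad a^0=\frac{V'\psi^0}{\sqrt n},\qquad \theta=\frac{\bar V'u}{\sqrt n},\qquad \hat Y=\begin{pmatrix}\Xi'\psi^0/\sqrt n\\ G_2a\end{pmatrix}.$$

The two identities and (6) give

$$A'\psi=\hat Y+\frac{\bar VH'(\psi-\psi^0)}{\sqrt n}+O_\prec(\sqrt\kappa),\qquad Au=H\theta+\frac{VG'u}{\sqrt n}+O_\prec(\sqrt\kappa). \tag{7}$$

Moreover, $\theta\prec\sqrt\kappa$, $a-a^0\prec\sqrt\kappa$ and $\hat Y-Ga\prec1$.

*Step 3: concentration.* Let $\varphi$ be a product of two of the functions $1,q,r$. Replacing the $n$ resampling draws by a Poisson($n$) number of draws changes $O_P(\sqrt n)$ weights. Hence $\sum_t\varphi(w_t)=n\langle\varphi\rangle+O_\prec(\sqrt n)$. The rows of $(\epsilon,H)$ are i.i.d. and independent of $w$, with identity second moment matrix and entries of bounded fourth moment. By Chebyshev's inequality,

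$$(\epsilon,H)'\,\varphi\,(\epsilon,H)=n\langle\varphi\rangle I+O_\prec(\sqrt n). \tag{8}$$

In particular, $\hat\gamma:=\|a\|=\gamma+o_P(1)$.

Next, uniformly over $b\in\mathbb R^K$ with $1/2\le\|b\|\le2$,

$$G'\Psi(Gb)=p\,\pi(\|b\|)\,b+O_\prec(\sqrt p),\qquad \|\Psi(Gb)\|^2=pM(\|b\|)+O_\prec(\sqrt p). \tag{9}$$

For fixed $b$, the leading terms are the expectations. Each scalar component $F$ of the left sides has gradient in $G$ of norm $O(\sqrt p+\|G\|_F)$. Apply the Gaussian moment inequality $\|F-EF\|_{L^j}\le O(\sqrt j)\,\|\nabla F\|_{L^j}$ with $j=K\log^2n$, and take a union bound over an $n^{-2}$-net, which has $e^{O(K\log n)}$ points. Both sides of (9) are $O_\prec(p)$-Lipschitz in $b$, so the bound extends from the net.

*Step 4: closing the equations.* Put

$$\delta_Y=\|Y-\hat Y\|,\qquad \delta_Z=\|Z-H\theta\|,\qquad \delta_\gamma=\sqrt n\,|\hat\gamma-\gamma|.$$

We show that $\delta_Y+\delta_Z\prec\sqrt\kappa$ and $\delta_\gamma\prec1$. The argument is run first for $e=\epsilon$. That case includes least squares, for which $\mathcal K=\{0\}$, $\psi=\hat\epsilon$ and $\nu=\gamma^2=1-\kappa$. For $e=\hat\epsilon$ we may therefore use

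$$\hat\epsilon=(1-\kappa)(\epsilon-H\theta_0)+O_\prec(\sqrt\kappa),\quad \theta_0\prec\sqrt\kappa,\quad \|\hat\epsilon\|^2=n(1-\kappa)+O_\prec(\sqrt n), \tag{10}$$

with the same matrix $H$.

By (6), $\psi-\psi^0=r(e-\epsilon)-qZ$. The term $H'r(e-\epsilon)/\sqrt n$ vanishes if $e=\epsilon$. Otherwise it is $O_\prec(\sqrt\kappa)$, by (8), (10) and $\langle r\rangle=0$. Also, (8) gives $\bar VH'qH\theta/\sqrt n=\nu u+O_\prec(\sqrt\kappa)$. The first identity in (7) now yields

$$\delta_Y\prec\sqrt\kappa+\delta_Z. \tag{11}$$

Since $\nu u=\Psi(Ga)+O_\prec(1+\delta_Y)$, (9) gives

$$VG'u/\sqrt n=\kappa\pi(\hat\gamma)\psi/\nu+O_\prec\big(\sqrt\kappa(1+\delta_Y)\big).$$

The second identity in (7) and the first equation in (4) then yield

$$\delta_Z\prec\sqrt\kappa(1+\delta_Y)+\kappa\delta_\gamma. \tag{12}$$

To bound $\delta_\gamma$, put $\varrho_n=\sqrt n(1+\delta_Z)$. By (6), (8) and (10),

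$$\begin{aligned}e'\varphi e&=n\langle\varphi\rangle\sigma_e^2+O_\prec(\sqrt n),\\ e'\varphi Z&=\langle\varphi\rangle e'Z+O_\prec(\varrho_n),\\ Z'\varphi Z&=\langle\varphi\rangle\|u\|^2+O_\prec\big(\sqrt p(\sqrt\kappa+\delta_Z)\big).\end{aligned} \tag{13}$$

Furthermore, $e'Z\prec\varrho_n$. For $e=\epsilon$ this follows from (8). For $e=\hat\epsilon$, the relations $e'A=0$ and $\langle r\rangle=0$ give $e'Z=-ce'\psi=c\nu\,e'Z+O_\prec(\varrho_n)$, and $c\nu\to0$.

By (9), $\nu^2\|u\|^2=pM(\hat\gamma)+O_\prec(\sqrt p(1+\delta_Y))$. Expanding $\|re-qZ\|^2$ with (13), we find

$$\hat\gamma^2=\langle r^2\rangle\sigma_e^2+\kappa\langle q^2\rangle M(\hat\gamma)/\nu^2+O_\prec\big(n^{-1/2}(1+\delta_Y+\delta_Z)\big).$$

Subtract (4) and use that $M$ is Lipschitz. This gives $\delta_\gamma\prec1+\delta_Y+\delta_Z$. Together with (11) and (12), it implies $\delta_Z\prec\sqrt\kappa(1+\delta_Z)$. By Assumption 2.1(iv), the term $\sqrt\kappa\,\delta_Z$ can be absorbed on the left, and the claimed bounds follow.

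Part (b) follows by expanding $Au=(1-cq)Z+cre$ with (13).

*Step 5: proof of (a).* Condition on $\mathcal F_0$, which determines $a^0$. Put $F(z)=f_n(\Xi'\psi^0/\sqrt n,z)$, $\bar a=\gamma a^0/\|a^0\|$ and $\tilde a=\gamma a/\|a\|$. Step 4 gives $f_n(Y)=F(G_2\tilde a)+O_\prec(\sqrt\kappa)$.

For fixed $b$ with $\|b\|=\gamma$, the vectors $G_2(b+\bar a)$ and $G_2(b-\bar a)$ are independent. Given the first, $F(G_2b)-F(G_2\bar a)$ is an odd Lipschitz function of the second. It is therefore centered and sub-Gaussian with scale $O(\|b-\bar a\|)$. A union bound over an $n^{-2}$-net of the sphere gives

$$F(G_2\tilde a)-F(G_2\bar a)\prec\|\tilde a-\bar a\|+n^{-1}\prec\sqrt\kappa.$$

The last $p-k$ coordinates of $\gamma U$ equal $G_2\bar a$. Its first $k$ coordinates equal $\Xi'\psi^0/\sqrt n+O_\prec(\sqrt\kappa)$. This proves the first claim in (a). The second follows because the first block of $U$ is $O_P(1)$ and its last block is standard Gaussian.

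*Step 6: proof of (c).* In (O), use (a) and the central limit theorem for the first block of $U$.

In (M) and (F), take two independent resamples of the same data, giving $(r,U,u)$ and $(\tilde r,\tilde U,\tilde u)$. The Poisson coupling gives $n^{-1}\sum r_t^2\to1$ and $n^{-1}\sum r_t\tilde r_t\to0$ in probability. Pass to a subsequence on which $k$ is constant and $E[\zeta_t\zeta_t'\epsilon_t^2]$ converges. By Lindeberg's theorem given the weights, the first blocks of $U$ and $\tilde U$ converge jointly to independent normal vectors with that covariance.

Given $\Xi$, $\epsilon$ and the weights, the last blocks are jointly Gaussian and each is standard. Their cross-covariance is $\varrho I$, where

$$\varrho=\frac{\sum_t r_t\tilde r_t\epsilon_t^2}{\|r\epsilon\|\,\|\tilde r\epsilon\|}=o_P(1).$$

By Hermite expansion, bounded functions of these two blocks have conditional covariance $O(|\varrho|)$. Thus, with $\bar f_n=Ef_n(\Psi(\gamma N_1)/\nu)$, part (a) gives

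$$E[E^*f_n(u)]=\bar f_n+o(1),\qquad E[(E^*f_n(u))^2]=E[f_n(u)f_n(\tilde u)]=\bar f_n^2+o(1).$$

This proves (c). □

The sampling law and the bootstrap law thus differ only through the two scalars $\gamma$ and $\nu$.

### 2.2 The Critical Dimension

**Assumption 2.2.** *The sequences $\lambda_n$ and $a_n$ are nonrandom, $\tau_n=\lambda_n/(2\sqrt n)$ is bounded, and $a_n\sqrt{n/\log n}\to\infty$. Moreover, $\beta_{\min}=\min_{i\in S}|\beta_i|$ satisfies $\beta_{\min}\ge2a_n$ and $\sqrt n\,\beta_{\min}/\|C^{-1}\|_\infty\to\infty$, where $\|C^{-1}\|_\infty$ is the largest absolute row sum.*

Since $\|C^{-1}\|_\infty=O(\sqrt p)$, the conditions on $a_n$ and $\beta_{\min}$ hold for Camponovo's thresholds whenever the nonzero coefficients stay away from zero.

For the rest of Section 2, let $\mathcal K=\tau_nB^{-1}\partial\|\beta\|_1$. Then $\Psi(y)=B'\mathcal T(By)$, where

$$\mathcal T(W)=\arg\min_v\Big\{v'Cv-2v'W+2\tau_n\Big(\sum_{i\in S}\mathrm{sgn}(\beta_i)v_i+\sum_{i\notin S}|v_i|\Big)\Big\}.$$

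The vector $\mathcal T(BN_1)$ has the form of the fixed-dimensional limit of $T_n$. Call coordinate $i$ *active* if $i\in S$ or $\mathcal T_i\ne0$. Define

$$\pi_n=\pi(1),\quad m_n=M(1),\quad \sigma_n^2=\frac{\mathrm{Var}\|\Psi(N_1)\|^2}{p},\quad \Delta_n=\pi_n(3m_n-2\pi_n-1).$$

**Lemma 2.2.** *Let Assumption 2.1 hold, let $\tau_n$ be bounded, and let $\gamma\to1$.*

*(a) $\pi_n$ is the expected fraction of active coordinates of $\mathcal T(BN_0)$. The numbers $\pi_n$, $m_n$ and $\sigma_n$ are bounded away from $0$ and $\infty$ for large $n$.*

*(b) The law of $(\|\Psi(\gamma N_1)\|^2-pM(\gamma))/(\sigma_n\sqrt p)$ converges weakly to $N(0,1)$.*

*(c) For norms $|\cdot|$ uniformly equivalent to the Euclidean norm, and for fixed $\varepsilon>0$,*
$$\sup_xP(x<|\Psi(\gamma N_1)|\le x+\varepsilon)\le O(\varepsilon)+o(1).$$

*Proof.* (a) With active set $\mathcal I$ and sign vector $z$, we have $\mathcal T_{\mathcal I}=C_{\mathcal{II}}^{-1}(W_{\mathcal I}-\tau_nz)$. So the Jacobian of $\Psi$ is almost everywhere an orthogonal projection of rank $|\mathcal I|$. This identifies $\pi_n$.

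If $i$ is inactive, then $|W_i-(Cv^{(i)})_i|\le\tau_n$, where $v^{(i)}$ is the minimizer under the constraint $v_i=0$. The vector $v^{(i)}$ does not depend on $W_i$. For $W=BN_0$, the conditional variance of $W_i$ given the other coordinates is at least $\lambda_{\min}(C)$. Hence $\pi_n\ge2\Phi(-\tau_n/\lambda_{\min}(C)^{1/2})$.

By Cauchy–Schwarz, $m_n\ge\pi_n^2$. We know that $m_n=O(1)$, and the Gaussian Poincaré inequality gives $\sigma_n=O(1)$. Let $N_0$ and $N_1$ share their last block $N_2$, and put $F=\|\Psi\|^2$. Integration by parts gives

$$\mathrm{Cov}(F(N_1),\|N_2\|^2)=2E[(0,N_2')\Psi(N_1)]=2p\pi_n+O(\sqrt p).$$

Since $\mathrm{Var}\|N_2\|^2\le2p$, it follows that $\sigma_n^2\ge2\pi_n^2+o(1)$.

(b) Expand $F$ to first order in its first $k$ coordinates. As $\nabla F$ is 2-Lipschitz, $EF(\gamma N_1)=pM(\gamma)+O(1)$. The Poincaré inequality gives $\mathrm{Var}(F(\gamma N_1)-F(N_1))=o(p)$. It remains to prove asymptotic normality of $F(N_1)$.

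Theorem 2.2 of Chatterjee (2009) applies to a $C^2$ function $g$ of a standard Gaussian vector. It bounds the total variation distance from the normal law with the same mean and variance by

$$2\sqrt5\,(E\|\nabla g\|^4)^{1/4}(E\|\nabla^2g\|_{op}^4)^{1/4}/\mathrm{Var}(g).$$

After mollifying $F$, this bound is $O(p^{-1/2})$. Goldstein, Nourdin and Peccati (2017) prove limit theorems of this kind for squared distances to convex sets.

(c) For $t>0$, the map $\Lambda(y)=y+t\Psi(y)$ is a bi-Lipschitz bijection, and $\Psi(\Lambda(y))=(1+t)\Psi(y)$. Let $y=\gamma N_1$ and $Q=(\gamma^2\Sigma)^{-1}$. The Kullback–Leibler divergence of the law of $\Lambda(y)$ from that of $y$ equals

$$E\big[t\,y'Q\Psi(y)+\tfrac12t^2\Psi(y)'Q\Psi(y)-|\mathcal I|\log(1+t)\big].$$

Integration by parts gives $E[y'Q\Psi(y)]=E|\mathcal I|$, so the divergence is $O(t^2p)$. By Pinsker's inequality, $P(x<|\Psi(y)|\le(1+t)x)=O(t\sqrt p)$. By (a) and (b), only $x$ of order $\sqrt p$ matter. Take $t=\varepsilon/x$. □

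We can now state the main result.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and fix $\alpha\in(0,1)$.*

*(a) Let $p=o(n^{2/3})$. Then $E^*f_n(T_n^*)-Ef_n(T_n)=o_P(1)$ for every nonrandom, uniformly bounded and uniformly Lipschitz sequence $f_n$. Moreover, $P(\beta\in I_{n,\alpha})\to\alpha$ for each of the norms $\|\cdot\|$, $\|\cdot\|_C$ and $\|\cdot\|_{\hat C}$.*

*(b) For the norms $\|\cdot\|_C$ and $\|\cdot\|_{\hat C}$, over the whole range of Assumption 2.1,*

$$P(\beta\in I_{n,\alpha})=\Phi\Big(z_\alpha+\frac{p^{3/2}}{n}\cdot\frac{\Delta_n+O(p/n)}{\sigma_n}\Big)+o(1).$$

*(c) If $\lambda_n=0$, then $\Delta_n=0$, and for the same two norms*

$$P(\beta\in I_{n,\alpha})=\Phi\Big(z_\alpha+\frac{3}{\sqrt2}\,\frac{p^{5/2}}{n^2}\Big)+o(1).$$

*Proof.* We first identify $B'T_n$ and $B'T_n^*$ with the solutions of (3) under (O) and (M). Lemma 2.1(a), applied with $\mathcal K=\{0\}$, gives $\|\hat\beta_n^{LS}-\beta\|_\infty=O_P(\sqrt{\log n/n})$. With probability tending to one, the threshold in (1) therefore identifies $S$, and $\hat\beta^{LS}_{n,i}/\beta_i\ge1/2$ for all $i\in S$.

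Let $u$ solve (3), and put $v=(B')^{-1}u$. Then $\nu v=(B')^{-1}Y-\tau_nC^{-1}z$ for some $z$ with $\|z\|_\infty\le1$. Hence

$$\|v\|_\infty=O_P(\sqrt{\log n}+\|C^{-1}\|_\infty)=o_P(\sqrt n\,\beta_{\min}).$$

Write the Lasso criterion in terms of $\sqrt n(b-\beta)$, and the criterion (1) in terms of $\sqrt n(b-\hat\beta_n^{LS})$. In a neighborhood of $v$, the penalty equals $2\rho(B'\,\cdot)$ up to a constant. By (3), $v$ is a local minimizer. By strict convexity it is the unique global one.

(a) In both schemes, $\gamma$ and $\nu$ equal $1+O(\kappa)$. Thus

$$\|\Psi(\gamma N_1)/\nu-\Psi(N_1)\|=O_P(\kappa\sqrt p)=o_P(1),$$

and Lemma 2.1(c) gives the first claim.

By the Poincaré inequality, $L_n=\|\mathcal T(BN_1)\|$ is tight about its mean. It also satisfies the bound in Lemma 2.2(c). Approximate indicators by Lipschitz functions on a finite grid around $EL_n$. This shows that the distribution function of $\|T_n\|$, and in probability the conditional one of $\|T_n^*\|$, are uniformly close to that of $L_n$. The largest jump of the latter tends to zero, so the Euclidean ball has limiting coverage $\alpha$. The other two norms are covered by (b).

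(b) Put $\mu=pM(\gamma)/\nu^2$, and mark the quantities of scheme (M) with a star. Let $g$ be Lipschitz and constant on each side of a compact interval. Since $\mu$ is of order $p$, the functions $u\mapsto g((\|u\|^2-\mu)/(\sigma_n\sqrt p))$ are uniformly Lipschitz.

Lemmas 2.1(c) and 2.2(b) then show that $(\|T_n\|_C^2-\mu)/(\sigma_n\sqrt p)$ is asymptotically standard normal. The same holds conditionally for $(\|T_n^*\|_C^2-\mu^*)/(\sigma_n\sqrt p)$. Consequently $t_n^*(\alpha)^2=\mu^*+\sigma_n\sqrt p\,(z_\alpha+o_P(1))$, and

$$P(\beta\in I_{n,\alpha})=\Phi\Big(z_\alpha+\frac{\mu^*-\mu}{\sigma_n\sqrt p}\Big)+o(1). \tag{14}$$

We now expand (4), with all errors $O(\kappa^2)$. In both schemes $c=\kappa\pi_n$. The first four Poisson(1) moments are $1,2,5,15$. In (M) this gives $\langle q\rangle=1-2c$, $\langle q^2\rangle-\langle q\rangle^2=1-6c$ and $\langle r^2\rangle=1-4c$. Hence

$$\begin{aligned}\nu&=1-\kappa\pi_n,&\gamma^2&=1+\kappa(m_n-2\pi_n),\\ \nu^*&=1-2\kappa\pi_n,&\gamma^{*2}&=1+\kappa(2m_n-4\pi_n-1).\end{aligned}$$

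Since $dM/d(\gamma^2)=\pi(\gamma)$ is Lipschitz,

$$\mu^*-\mu=p\kappa\,[\pi_n(m_n-2\pi_n-1)+2\pi_nm_n]+O(p\kappa^2)=p\kappa\Delta_n+O(p\kappa^2).$$

This proves (b) for $\|\cdot\|_C$.

For $\|\cdot\|_{\hat C}$, the squared norm is $\|Au\|^2$. By Lemma 2.1(b), formula (14) holds with $\mu$ replaced by $\bar\mu=\langle(1-cq)^2\rangle\mu+nc^2\langle r^2\rangle\sigma_e^2$, and likewise for $\mu^*$. In both schemes $\bar\mu-\mu=p\kappa(\pi_n^2-2\pi_nm_n)+O(p\kappa^2)$, so the conclusion is the same.

(c) For later use, suppose more generally that $\Psi$ is the orthogonal projection on a subspace of dimension $\varkappa n$. Then $c\nu=\varkappa$ and $\kappa M(\gamma)=\varkappa\gamma^2$. Put $\chi=\langle q^2\rangle/\langle q\rangle^2-1$ in scheme (M). The equations (4) solve to

$$\frac{\gamma^2}{\nu^2}=\frac1{1-\varkappa},\qquad \frac{\gamma^{*2}}{\nu^{*2}}=\frac{(1-\kappa)R(\varkappa)}{(1-\varkappa)^2},\qquad R(\varkappa)=\frac{\chi}{1-\varkappa(1+\chi)}. \tag{15}$$

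Up to third-order terms, $\langle q\rangle=1-2c+5c^2$, $\langle q^2\rangle=2-10c+45c^2$ and $c=\varkappa+2\varkappa^2$. Thus $\chi=1-2\varkappa+5\varkappa^2+O(\varkappa^3)$, and

$$R(\varkappa)=1+3\varkappa^2+O(\varkappa^3). \tag{16}$$

If $\lambda_n=0$, then $\varkappa=\kappa$, $\pi_n=m_n=1$ and $\sigma_n^2\to2$. Substitution gives $\mu=p/(1-\kappa)$, $\bar\mu=p$ and $\mu^*/\mu=\bar\mu^*/\bar\mu=R(\kappa)$. Now apply (14). □

The next result determines the sign of $\Delta_n$ for every admissible covariance matrix.

**Corollary 2.1.** *Let Assumptions 2.1 and 2.2 hold, with $\tau_n$ bounded away from zero, and use the norm $\|\cdot\|_C$ or $\|\cdot\|_{\hat C}$. There is a $\delta>0$, depending only on the bounds for $\tau_n$ and the eigenvalues of $C$, with the following property. If $s\le\delta p$ or $s\ge(1-\delta)p$, then*

$$P(\beta\in I_{n,\alpha})\to\alpha\quad\text{if and only if}\quad p=o(n^{2/3}).$$

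*If $p/n^{2/3}\to\infty$, the coverage tends to $0$ in the first case and to $1$ in the second.*

*Proof.* Put $b_n=E\|P_{\mathcal K}N_0\|^2/p=1-2\pi_n+m_n$. We have $P_{\mathcal K}N_0=\tau_nB^{-1}z$, with $|z_i|=1$ on the active set. Hence $b_n\ge\tau_n^2\pi_n/\lambda_{\max}(C)$, which is bounded away from zero. Also,

$$\pi_n-m_n=\frac{E\rho(\Psi(N_0))}p\ge-\frac{\tau_n\sqrt s\,E\|\mathcal T(BN_0)\|}{p}\ge-O(\sqrt{s/p}),$$

and $1-\pi_n\le1-s/p$. Now use the two identities

$$3m_n-2\pi_n-1=-b_n-4(\pi_n-m_n)=3b_n-4(1-\pi_n).$$

For small $\delta$, the first bounds $\Delta_n$ above by a negative constant when $s\le\delta p$. The second bounds it below by a positive constant when $s\ge(1-\delta)p$. The claims follow from Theorem 2.1(b). □

**Remark 1.** The drift is the sum of two effects:
$$\Delta_n=-\pi_n+\pi_n(3m_n-2\pi_n).$$
The first term comes from $\sigma_e^2=1-\kappa$: the residuals of the full least squares fit are too small. The second comes from resampling the Gram matrix. For least squares the two terms are $-1$ and $+1$. The penalty destroys this cancellation.

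**Remark 2.** The failure need not show in any single coordinate. If $C$ is diagonal, then $\mathcal T_i(W)$ is a Lipschitz function of $W_i$ alone. By Lemma 2.1(c), the bootstrap law of each coordinate is then weakly consistent over the whole range of Assumption 2.1, even when the joint coverage tends to zero.

### 2.3 Removing the Obstruction

Remark 1 suggests keeping the original Gram matrix and rescaling the resampled score. In (1), replace the sum of squares by

$$n\|b-\hat\beta_n^{LS}\|_{\hat C}^2-\frac{2}{\sqrt{1-p/n}}\,(b-\hat\beta_n^{LS})'\sum_{t=1}^nx_t^*\big(y_t^*-x_t^{*\prime}\hat\beta_n^{LS}\big). \tag{17}$$

Resampling only the score goes back to Hu and Zidek (1995), and Das and Lahiri (2019) use a related perturbation for the Lasso. The next theorem confirms that the two effects in Remark 1 account for the whole failure.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold, and compute $T_n^*$ with (17). Then the conclusions of Theorem 2.1(a) hold without the condition $p=o(n^{2/3})$.*

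*Proof.* The reduction at the start of the proof of Theorem 2.1 now leads to scheme (F). In both (O) and (F), $q=\nu=1/(1+c)$ and $\langle r^2\rangle\sigma_e^2=\nu^2$. The equations (4) coincide, so we may choose the same $(\gamma,c)$ in both schemes.

Lemma 2.1(c) gives the claim for $f_n$. Formula (14), with $\mu^*=\mu$ and $\bar\mu^*=\bar\mu$, gives the coverage in the prediction norms. For the Euclidean norm, repeat the argument of Theorem 2.1(a) with $L_n=\|\mathcal T(\gamma BN_1)\|/\nu$. □

## 3 Pairs Bootstrap for the Adaptive Lasso Estimator

The adaptive Lasso $\hat\beta_n^{AL}$ of Zou (2006) uses the penalty $\lambda_n\sum_i|b_i|/|\hat\beta^{LS}_{n,i}|$. The naive pairs bootstrap recomputes it on the resample and uses the statistic $\sqrt n(\hat\beta_n^{AL*}-\hat\beta_n^{AL})$. Camponovo's modified version computes $\tilde\beta_n^{AL*}$ on the resample with the penalty

$$\lambda_n\sum_i\big|b_i-\hat\beta^{LS}_{n,i}\,\mathbb I(\hat\beta^{AL}_{n,i}=0)\big|\big/|\hat\beta^{LS*}_{n,i}|,$$

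and uses the statistic $\sqrt n(\tilde\beta_n^{AL*}-\hat\beta_n^{LS})$.

Let $I^{NB}_{n,\alpha}$ and $I^{MB}_{n,\alpha}$ be the resulting Euclidean balls around $\hat\beta_n^{AL}$. Put $\mathcal V=C_{SS}^{-1}\Omega_{SS}C_{SS}^{-1}$ and $\ell_n=\operatorname{tr}\mathcal V/(2\operatorname{tr}\mathcal V^2)^{1/2}$. The number $\ell_n$ is of exact order $\sqrt s$.

**Theorem 3.1.** *Let Assumption 2.1 hold. Suppose that $s\to\infty$, that $\beta_{\min}$ is bounded away from zero, and that the nonrandom $\lambda_n$ satisfies $\lambda_n/\log n\to\infty$ and $\lambda_n\sqrt{s/n}\to0$. Then*

$$\begin{aligned}P(\beta\in I^{NB}_{n,\alpha})&=\Phi\big(z_\alpha+\ell_n[R(s/n)-1]\big)+o(1),\\ P(\beta\in I^{MB}_{n,\alpha})&=\Phi\Big(z_\alpha+\ell_n\Big[\frac{n-p}{n-s}R(s/n)-1\Big]\Big)+o(1).\end{aligned}$$

*In particular:*

*(a) Naive bootstrap: the coverage tends to $\alpha$ if and only if $s=o(n^{4/5})$. Its lower limit is always at least $\alpha$.*

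*(b) Modified bootstrap: when $s=o(n^{4/5})$, the coverage tends to $\alpha$ if and only if $\sqrt s\,(p-s)/n\to0$. It tends to $0$ if this ratio tends to infinity.*

*Proof.* Let $\mathcal K$ be the orthogonal complement of $\{B'v:v_{S^c}=0\}$. Let $v^O$, $v^P$ and $v^M$ denote $(B')^{-1}u$ in schemes (O), (P) and (M). These are the centered and scaled least squares fits in which only the coordinates in $S$ are free.

Lemma 2.1(a) for the full least squares fit shows that $\hat\beta_n^{LS}$ and $\hat\beta_n^{LS*}$ are both within $O_P(\sqrt{\log n/n})$ of $\beta$ in the maximum norm. On the $\sqrt n$ scale, the penalty weights are $\lambda_n/(\sqrt n|\hat\beta^{LS}_{n,i}|)$ or their starred versions. On $S$ their Euclidean norm is $O_P(\lambda_n\sqrt{s/n})=o_P(1)$. Off $S$ their minimum, divided by $\sqrt{\log n}$, tends to infinity in probability.

Consider first the original criterion, as a function of $v=\sqrt n(b-\beta)$. By strong convexity, its minimizer under the constraint $v_{S^c}=0$ is within $o_P(1)$ of $v^O$. At that point the gradient of the sum of squares is

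$$-2BA'\psi+o_P(1)=-2BP_{\mathcal K}Y+o_P(1).$$

Here $P_{\mathcal K}$ is linear, so Lemma 2.1(a) bounds the maximum norm of this gradient by $O_P(\sqrt{\log n})$. With probability tending to one, the optimality conditions therefore hold off $S$, and the constrained minimizer is the global one. In particular, $\hat\beta_n^{AL}$ has support $S$ with probability tending to one.

On that event the same argument applies to the naive criterion, and to the modified criterion as a function of $\sqrt n(b-\hat\beta_n^{LS})$. Up to $o_P(1)$ in Euclidean norm, the original, modified and naive statistics are thus $v^O$, $v^M$ and $v^P-v^O$.

The last of these is the pairs bootstrap statistic for least squares in the regression on $x_{t,S}$ alone. That regression satisfies Assumption 2.1 with $s$ in place of $p$. To see this, intersect the span of the rows of $B$ indexed by $S$ with $\{0\}\times\mathbb R^{p-k}$. Choose an orthonormal basis of the intersection, and complete it to one of the span with at most $k$ vectors. The coordinates of $\xi_t$ in this basis give the new $\eta_t$ and $\zeta_t$.

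Now apply Lemma 2.1(c) and (15), with $\varkappa=s/n$. On bounded Lipschitz functions, the three laws are approximated by the law of $\vartheta Z$, where $Z\sim N(0,\mathcal V)$ and, respectively,

$$\vartheta^2=\frac1{1-\varkappa},\qquad \frac{(1-\kappa)R(\varkappa)}{(1-\varkappa)^2},\qquad \frac{R(\varkappa)}{1-\varkappa}.$$

By Lyapunov's theorem, $\|Z\|^2$ is asymptotically normal with mean $\operatorname{tr}\mathcal V$ and variance $2\operatorname{tr}\mathcal V^2$. The argument leading to (14) gives both coverage formulas. Parts (a) and (b) follow from (16). □

For example, take $s\approx n^{1/2}$, $p\approx n^{4/5}$ and $\lambda_n=\log^2n$. The naive confidence ball is asymptotically exact, while the modified ball contains $\beta$ with probability tending to zero.

**Remark 3.** Camponovo recenters because $\hat\beta_n^{AL}$ does not satisfy the sample moment conditions. Under Theorem 3.1, only the conditions indexed by $S$ matter, and they hold accurately enough. Enforcing the other $p-s$ conditions shrinks the residual variance by the factor $(n-p)/(n-s)$. For a fixed-dimensional study of the naive bootstrap for oracle estimators, see Giurcanu and Presnell (2019).

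## 4 Numerical Illustration

Take $C=\Omega=I$ and $\lambda_n=2\sqrt n$, so that (2) is the Euclidean ball. The limit problem separates over the coordinates. A nonzero coefficient contributes $(1,2,6)$ to the averages $(\pi_n,m_n,\sigma_n^2)$. A zero coefficient contributes $(0.3173,0.1507,0.2468)$, the values for a standard normal variable soft-thresholded at one.

The drift $\Delta_n$ therefore changes sign at $s/p\approx0.283$. Table 1 evaluates Theorem 2.1(b) when $p^{3/2}/n\to L$. For scale, $n=1000$ and $p=100$ correspond to $L=1$.

| $s/p$ | $\Delta_n/\sigma_n$ | $L=0.5$ | $L=1$ | $L=2$ | $L=4$ |
|---|---|---|---|---|---|
| 0 | −0.755 | 0.897 | 0.813 | 0.553 | 0.084 |
| 0.1 | −0.325 | 0.931 | 0.907 | 0.840 | 0.635 |
| 0.6 | 0.502 | 0.971 | 0.984 | 0.996 | 1.000 |
| 1 | 1.225 | 0.988 | 0.998 | 1.000 | 1.000 |

Table 1: **Lasso Estimator: Limiting Coverages of the Modified Pairs Bootstrap.** The nominal coverage is $0.95$. The entries are computed from the formula and are not simulation results. For least squares, and for the correction (17), the limit is $0.95$ in every cell.

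## 5 Concluding Remarks

Recentering at the full least squares fit gives exact Lasso confidence balls for $p=o(n^{2/3})$. Beyond that dimension, the sparsity of $\beta$ decides whether the coverage in the prediction norm goes to zero or to one. For the adaptive Lasso, the recentering can break a bootstrap that was valid without it.

The negative results show that no theorem for a class of designs containing the Gaussian ones can improve the exponent $2/3$. The positive results use Assumption 2.1(i) and nonrandom tuning parameters. We have not determined whether the exponent stays at $2/3$ for fully non-Gaussian covariates, or when the error variance depends on a growing number of directions.
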